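\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\cE}{\mathcal E}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ii}{\mathrm i}
\newcommand{\pf}[1]{\medskip\noindent\textbf{#1.}}
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\begin{center}
{\Large\bf Semi-supervised Risk Prediction under Informative Double Censoring: Identification and Minimax Rates\\[2pt] with Conditionally Poisson Visits}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In electronic health record (EHR) studies, disease onset is left censored at the first visit and right censored at the last. Existing semi-supervised methods take these times to be independent of onset, although illness is a main reason for visiting. We assume instead that visits form a Poisson process given a latent intensity, which may depend in any way on onset, covariates and unmeasured health. If the intensity has positive mass before and after onset, the joint law of onset, covariates and visits is identified. We then study the transformation model when every patient has at least $c$ expected visits on each side of an age window. For fixed known $c$, the minimax error from $n$ chart reviews is $\exp\{-2(c\log n)^{1/2}\}$ up to powers of $\log n$, which is slower than any power of $n$. Unlabeled records change this rate. Suppose a surrogate is better than chance and has error rates that depend only on true disease status and finitely many observed strata. Then a cohort of $M$ records gives error $n^{-1/2}+\exp\{-2(c\log M)^{1/2}\}$, with the second term sharp up to powers of $\log M$. The first term is sharp when the strata determine the covariates. Root-$n$ estimation therefore becomes possible at the threshold $\log M\sim(\log n)^2/(16c)$. Our estimators use explicit weights that depend on two visit counts, and no visit model is fitted.
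\end{abstract}

\section{Introduction}

Electronic health records (EHRs) allow disease risk to be studied in very large populations. A patient appears in them, however, only when he or she seeks care. The period over which a patient is observed is thus determined in part by the health process under study.

In particular, the onset time $T$ is doubly censored by the ages $L$ and $U$ at the first and last visits. Methods for doubly censored data, both nonparametric \citep{turnbull,guzhang} and for transformation models \citep{caicheng,li}, assume that $(L,U)$ is independent of $T$, at least given covariates. Independent censoring generally cannot be checked from censored data, and without it only bounds are available \citep{tsiatis,peterson,sakaguchi}. Point identification is usually restored by a copula \citep{deresa}. The literature on informative visits similarly assumes that visits depend only on the observed history \citep{lin}, or specifies how they depend on a random effect \citep{liang,yang}.

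A second difficulty is that true onset times require chart review, so they are available for few patients, while error-prone surrogates such as the first diagnosis code are available for all. Semi-supervised learning (SSL) combines the two sources; see \citet{xu} for a general efficiency theory. \citet{zhou} recently developed SSL estimators for the transformation model under double censoring. Their estimators reduce the variance of a supervised estimator, and rely on $(L,U)$ being independent of onset, surrogates and covariates. They point to healthcare utilization as a threat to this assumption. Their diabetes analysis illustrates the concern: age at enrollment, which is the left censoring time, predicts onset with coefficient $-0.053$ and standard error $0.004$.

We ask what can be learned when utilization depends on the onset time itself and on unmeasured health. We assume that visits are Poisson given a latent intensity, and we place no model on that intensity. Under a positivity condition, the onset distribution and its dependence on the visits are identified. Given a lower bound on the expected visit counts, we find the minimax rate up to logarithmic factors, apart from a narrow band of growing visit rates. With a nondifferential surrogate, unlabeled records improve the rate of convergence itself, and we determine how many are needed for root-$n$ estimation.

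The closest earlier work concerns unseen species and empty strata. Signed weights in Poisson counts go back to \citet{good} and \citet{burnham}. \citet{greenshtein} showed that a mean over strata with Poisson sample sizes is identified even when empty strata are not missing at random. Our identification theorem carries this idea to censoring. \citet{ali} found an exact exponent, on the scale $\log n/\log\log n$, in a related Poisson mixture model. For support size estimation, which is a one-sided analogue of our weighting problem, \citet{wuyang} determined the exponent of the risk up to a constant factor. The use of complex analysis for such problems follows \citet{polyanskiy}. These papers do not treat censored event times or surrogates.

Section 2 describes the model and the estimators, and Section 3 states their properties. Section 4 evaluates the rates numerically and Section 5 discusses limitations. All proofs are in the Appendix.

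\section{Model and Estimation}

\subsection{Notation}

A member of the target population has an onset age $T$, a surrogate onset age $T^*$, covariates $Z$, and a finite set $\Pi$ of visit ages. Put $L=\min\Pi$, $U=\max\Pi$ and $X=\max\{L,\min(T,U)\}$. Let $\delta=1$ if $L\le T\le U$, $\delta=2$ if $T>U$, and $\delta=3$ if $T<L$. Define $(X^*,\delta^*)$ from $T^*$ in the same way.

People with no visit are never seen. The cohort consists of $M=n+N$ independent draws from the population conditional on $\Pi\ne\emptyset$, with $n\ge3$ and $N\ge0$. The record $(Z,\Pi,X^*,\delta^*)$ is observed for all $M$ patients, and the label $(X,\delta)$ for the first $n$. Probabilities for a single individual refer to the population unless stated otherwise.

Each individual also has an unobserved random finite diffuse measure $\Lambda$ on the age axis, the visit intensity. Given $(T,Z,\Lambda)$, the visits form a Poisson process with mean measure $\Lambda$. The dependence of $\Lambda$ on $(T,Z)$ is unrestricted. For example, visits may become more frequent before onset, change again after it, and vary with unmeasured conditions.

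Fix ages $A<B$, and write
\[
K^-=\Pi(-\infty,A),\quad K^+=\Pi(B,\infty),\quad \Lambda^-=\Lambda(-\infty,A),\quad \Lambda^+=\Lambda(B,\infty)
\]
for the observed and expected numbers of visits on the two sides of the window. Call a record \emph{complete} if $K^-\ge1$ and $K^+\ge1$. Let $Y$ consist of $Z$ and the observation obtained by censoring $T$ at $(A,B)$ instead of $(L,U)$. A complete labeled record determines $Y$.

We use the linear transformation model on the window,
\begin{equation}\label{model}
P(T\le t\mid Z)=F\{h(t)+\beta^\top Z\},\qquad A\le t\le B,
\end{equation}
where $F$ is known and $h$ is not. It includes the proportional hazards and proportional odds models. Fix $t_0\in[A,B]$ and put
\[
D=I(T\le t_0),\quad D^*=I(T^*\le t_0),\quad V=(1,Z^\top)^\top,\quad \theta=(h(t_0),\beta^\top)^\top .
\]
The target $\theta$ contains the risk effects and determines the risk $F(\theta^\top V)$ at age $t_0$.

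\subsection{Weights based on visit counts}

Inverse probability weighting would divide each complete record by $(1-e^{-\Lambda^-})(1-e^{-\Lambda^+})$, which is unknown. We construct instead a weight $W(K^-,K^+)$ that vanishes on incomplete records and has conditional mean close to one whenever $\Lambda^-,\Lambda^+\ge c$.

For $b\ge1$ let $c_b=\min(c,b/\pi^2)$. With $\zeta=1/2+\ii y$, define the real numbers
\begin{equation}\label{v}
u^{(b)}_k=\frac1{2\pi}\int_{-\infty}^\infty e^{b\zeta+c_b\pi\cot\pi\zeta}\Big(1-\frac1\zeta\Big)^k\frac{dy}{(1+\zeta)^2},
\qquad v^{(b)}_k=\frac{1+u^{(b)}_k}{1+u^{(b)}_0},
\end{equation}
for $k=0,1,\dots$, and put $v^{(0)}_k=1$. The one-sided weight $1-v^{(b)}_k$ vanishes at $k=0$, and $b$ trades its bias against its size. For a sample of size $m$ let $a=\lceil\log m\rceil$, and combine the two sides by the sparse tensor rule of \citet{smolyak}:
\begin{equation}\label{W}
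W_m(k,l)=\sum_{b=1}^{a}\big\{v_k^{(b-1)}-v_k^{(b)}\big\}\big\{1-v_l^{(a+1-b)}\big\}.
\end{equation}
This weight vanishes if $k=0$ or $l=0$, and it may be negative. For fixed $c$, a plain product of two one-sided weights would lose a factor $\sqrt2$ in the exponent of our bounds.

\subsection{Supervised estimation based on labeled data}

Let $\Theta$ be a fixed closed ball containing $\theta$. The supervised estimator $\hat\theta_{SL}$ minimizes over $\vartheta\in\Theta$ the Euclidean norm of
\[
\hat\Psi_{SL}(\vartheta)=\frac1n\sum_{i=1}^nW_n(K_i^-,K_i^+)\,V_i\{D_i-F(\vartheta^\top V_i)\}.
\]
The status $D_i$ is known whenever its weight is nonzero.

\subsection{Semi-supervised estimation using both labeled and unlabeled data}

Let $S$ be a stratum with finitely many values, given by a known function of $Z$ and the visits in $[A,B]$. Let $\alpha_j(s)$ be the probability that $D^*=1$ for a patient with $D=j$ in stratum $s$, and fix $d\in(0,1)$. The labels are used only to estimate these probabilities. Let $\hat\alpha$ minimize $\sum_i\{D_i^*-\alpha_{D_i}(S_i)\}^2$ over the complete labeled records, subject to
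\begin{equation}\label{gap}
0\le\alpha_0(s),\qquad \alpha_0(s)+d\le\alpha_1(s)\le1\qquad\text{for all }s.
\end{equation}
The correction for informative censoring is then made in the whole cohort. The estimator $\hat\theta_{SSL}$ minimizes over $\Theta$ the norm of
\[
\hat\Psi_{SSL}(\vartheta)=\frac1M\sum_{i=1}^MW_M(K_i^-,K_i^+)\,V_i\left\{\frac{D_i^*-\hat\alpha_0(S_i)}{\hat\alpha_1(S_i)-\hat\alpha_0(S_i)}-F(\vartheta^\top V_i)\right\}.
\]
The ratio is the misclassification correction of \citet{rogan}.

\section{Asymptotic properties}

We use the following conditions.
\begin{itemize}
\item[(C1)] Given $(T,Z,\Lambda)$, $\Pi$ is a Poisson process with mean measure $\Lambda$.
\item[(C2)] Model (\ref{model}) holds with $\theta\in\Theta$ and $h$ continuous and strictly increasing. The distribution $F$ has a positive, continuously differentiable density on $\mathbb R$. The law of $Z$ is fixed and has bounded support, and $E(VV^\top)$ is nonsingular.
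\item[(C3)] $\min(\Lambda^-,\Lambda^+)\ge c$ almost surely.
\item[(C4)] $P(D^*=1\mid T,Z,\Lambda,\Pi)=\alpha_D(S)$ for some $\alpha$ satisfying (\ref{gap}).
\end{itemize}
Condition (C4) says that the surrogate is nondifferential within strata. It need not be accurate. Let $\mathcal P(c)$ be the class of laws satisfying (C1)--(C3), and $\mathcal P^*(c)$ the subclass satisfying (C4). The value $c$ may vary with the sample sizes, subject to $c\ge c_0$ for a fixed $c_0>0$. Constants $C$ depend only on $F,\Theta,A,B,t_0,c_0,d$, the law of $Z$ and the number of strata.

\begin{theorem}\label{ident}
Assume (C1).
\begin{itemize}
\item[(a)] If $\Lambda(-\infty,T)>0$ and $\Lambda(T,\infty)>0$ almost surely, the law of a labeled cohort record determines the population law of $(T,Z,\Pi)$.
\item[(b)] If $\Lambda^->0$ and $\Lambda^+>0$ almost surely, it determines the population law of $(Y,\Pi)$. Under (C2) it therefore determines $\beta$, and $h$ on $[A,B]$.
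\end{itemize}
\end{theorem}

In the setting of part (a), independence of onset and visits is thus a property of the observable law.

To state the rates, define for $a\ge0$
\begin{equation}\label{rate}
\cE_c(a)=\min_{0<x\le1/2}\{ax+c\pi\cot\pi x\},\qquad r_m(c)=\exp\{-\cE_c(\log m)\}.
\end{equation}
The minimum is at $\sin^2\pi x=\min(1,\pi^2c/a)$, which gives
\[
r_m(c)=m^{-\psi(\pi\sqrt{c/\log m})},\qquad \psi(u)=\frac2\pi\int_0^{\min(u,1)}\sqrt{1-x^2}\,dx .
\]
For fixed $c$ we have $r_m(c)\sim\exp\{-2(c\log m)^{1/2}\}$. For $c\ge\pi^{-2}\log m$ we have $r_m(c)=m^{-1/2}$. Our lower bounds involving $r_m(c)$ require
\begin{equation}\label{band}
c\le\frac{\log m}{\pi^2+4}\qquad\text{or}\qquad c\ge\frac{\log m}{\pi^2},
\end{equation}
which holds for every fixed $c$ once $m$ is large.

For a unit vector $e$, let $R(\mathcal P)=\inf_{\hat\tau}\sup_{\mathcal P}E|\hat\tau-e^\top\theta|$. The infimum is over all estimators, and also over all rules that choose the $n$ charts sequentially after seeing the $M$ records. The lower bounds hold for every $e$, and so for each coordinate of $\beta$.

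\begin{theorem}\label{sl}
(a) Under (C1) and (C2),
\[
E|\hat\theta_{SL}-\theta|\le C(\log n)^3\big[r_n(c)+P\{\min(\Lambda^-,\Lambda^+)<c\}\big].
\]
(b) If (\ref{band}) holds with $m=n$, then $R\{\mathcal P(c)\}\ge C^{-1}(\log n)^{-4}r_n(c)$ for every $N$.
\end{theorem}

When nothing is known about the surrogate, neither unlabeled records nor targeted chart review can therefore improve the exponent. Under (C4), the cohort size replaces the number of labels.

\begin{theorem}\label{ssl}
(a) Under (C1)--(C4),
\[
E|\hat\theta_{SSL}-\theta|\le C\big\{n^{-1/2}+(\log M)^3r_M(c)\big\}.
\]
(b) If (\ref{band}) holds with $m=M$, then $R\{\mathcal P^*(c)\}\ge C^{-1}(\log M)^{-4}r_M(c)$.

\noindent(c) If $S$ determines $Z$, then $R\{\mathcal P^*(c)\}\ge C^{-1}n^{-1/2}$ for every $N$.
\end{theorem}

Part (b) with $N=0$ shows that the gain comes from the unlabeled records. The next corollary gives the cohort size at which the parametric rate returns.

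\begin{corollary}\label{threshold}
Fix $\eta>0$ and let $n\to\infty$. Suppose that $c$ is fixed or that $M\ge n^{1.1}$.
\begin{itemize}
\item[(a)] If $\cE_c(\log M)\ge(1/2+\eta)\log n$, then $\sup_{\mathcal P^*(c)}E|\hat\theta_{SSL}-\theta|=O(n^{-1/2})$.
\item[(b)] If $\cE_c(\log M)\le(1/2-\eta)\log n$, then $n^{1/2}R\{\mathcal P^*(c)\}\to\infty$.
\end{itemize}
For fixed $c$, these conclusions hold when $16c\log M/(\log n)^2$ is at least $1+\eta$ and at most $1-\eta$, respectively.
\end{corollary}

\begin{corollary}\label{normal}
Fix $c$ and a law in $\mathcal P^*(c)$ with $\theta$ interior to $\Theta$. Suppose that $\alpha_1(s)-\alpha_0(s)>d$ and $P(S=s,D=j)>0$ for all $s,j$. If $16c\log M\ge(1+\eta)(\log n)^2$ for a fixed $\eta>0$, then $\sqrt n(\hat\theta_{SSL}-\theta)\Rightarrow N(0,\Sigma)$, where
\[
\Sigma=G^{-1}\Big[\sum_{s,j}\frac{\alpha_j(s)\{1-\alpha_j(s)\}}{q_{sj}\{\alpha_1(s)-\alpha_0(s)\}^2}\,g_{sj}g_{sj}^\top\Big]G^{-1}.
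\]
Here $G=E\{F'(\theta^\top V)VV^\top\}$, $g_{sj}=E\{VI(S=s,D=j)\}$, and $q_{sj}$ is the probability that a cohort record is complete and has $S=s$, $D=j$.
\end{corollary}

With enough visits, the weighted labeled sample is as good as a sample from the whole population observed throughout $[A,B]$.

\begin{corollary}\label{oracle}
Fix the law of $(T,Z)$ and $\eta>0$. Assume (C1) and (C3) with $c=(1+\eta)\pi^{-2}\log n$. There are weights $\tilde W_i$, depending only on $(K_i^-,K_i^+,n,\eta)$ and vanishing on incomplete records, with the following property. On a suitable probability space there are independent draws $\tilde Y_1,\dots,\tilde Y_n$ from the population law of $Y$ such that
\[
\sup_{f\in\mathcal F}\left|\frac{\sum_{i\le n}\tilde W_if(Y_i)}{\sum_{i\le n}\tilde W_i}-\frac1n\sum_{i\le n}f(\tilde Y_i)\right|=o_p(n^{-1/2})
\]
for every uniformly bounded, pointwise measurable class $\mathcal F$ with finite uniform entropy integral.
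\end{corollary}

By comparison, keeping the complete records without weights leaves a worst-case bias of order $e^{-c}$. This reaches $n^{-1/2}$ only at $c=\frac12\log n$, which is $\pi^2/2\approx4.9$ times as many visits.

Appendix A bounds the weights, Appendix B constructs the least favorable intensities, and Appendix C proves the theorems and corollaries.

\section{Numerical Illustration}

The diabetes study of \citet{zhou} has $n=1{,}613$ and $M=115{,}236$, so $n^{-1/2}=0.025$. Table \ref{tab} evaluates the rate formulas at these sizes. Its three rows reach $n^{-1/2}$ at $c=3.69$, $0.75$ and $0.32$. The entries omit constants and logarithmic factors, which are not negligible at these sizes. They compare exponents and are not finite-sample errors. We have not run simulations or reanalyzed the data.

\begin{table}[ht]
\centering
\caption{Rate formulas at the sample sizes of the diabetes study.}\label{tab}
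\begin{tabular}{lcccc}
\hline
$c$&0.1&0.25&0.5&1\\
\hline
Complete records, $e^{-c}$&.905&.779&.607&.368\\
SL, $r_n(c)$&.186&.077&.035&.025\\
SSL censoring term, $r_M(c)$&.119&.037&.012&.003\\
\hline
\end{tabular}
\end{table}

\section{Discussion}

Censoring at the first and last visit has more structure than generic dependent censoring. Under (C1), patients with the same latent health have different numbers of visits by chance, and this variation identifies the outcomes of those who are censored. The required extrapolation is statistically expensive. With a nondifferential surrogate it can be carried out on the unlabeled records, and chart review is needed only to estimate error rates.

The assumptions are substantive. Scheduled follow-up can violate (C1). The supervised upper bound uses (C1) only through the two counts, so these may be restricted to a type of visit for which it is credible. Death or migration can violate (C3), and Theorem \ref{sl}(a) bounds the effect on the supervised estimator. Condition (C4) excludes error rates that vary with the exact onset age or with utilization within a stratum. Finally, the weights require a value of $c$.

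Two gaps remain in the theory. The logarithmic factors in the upper and lower bounds differ. In the band excluded by (\ref{band}), monotonicity in $c$ places the supervised exponent between $0.46$ and $1/2$, but we have not determined it.

\section*{Appendix}

Throughout, $\zeta=x+\ii y$, and $E_\lambda$ denotes expectation over $K\sim\text{Poisson}(\lambda)$. We use
\begin{equation}\label{cot}
\cot\pi\zeta=\frac{\sin2\pi x-\ii\sinh2\pi y}{2(\sin^2\pi x+\sinh^2\pi y)},\qquad \pi\cot\pi\zeta=\lim_{J\to\infty}\sum_{|k|\le J}\frac1{\zeta+k}.
\end{equation}

\subsection*{Appendix A}

\begin{lemma}\label{one}
For $b\ge1$, the numbers $v_k=v_k^{(b)}$ are well defined, $v_0=1$, and
\[
\sup_k|v_k|\le315\,b\,e^{b/2-\cE_c(b)},\qquad \sup_{\lambda\ge c_b}|E_\lambda v_K|\le315\,b\,e^{-\cE_c(b)},\qquad \sup_{\lambda\ge0}|E_\lambda v_K|\le315\,b .
\]
\end{lemma}

\pf{Proof} Since $\cE_{c_b}(b)=\cE_c(b)$, we may assume $c=c_b\le b/\pi^2$. Put $\Phi(\zeta)=b\zeta+c\pi\cot\pi\zeta$ and $\chi(\zeta)=(1+\zeta)^{-2}$. Let $x_0\in(0,1/2]$ solve $\sin^2\pi x_0=\pi^2c/b$, so that $\cE:=\cE_c(b)=\Phi(x_0)$.

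\emph{Step 1: upper bounds.} On the line $x=1/2$ we have $|1-1/\zeta|=1$ and $\re\Phi=b/2$. Hence $|u_k|\le e^{b/2}/2$. Because $E_\lambda(1-1/\zeta)^K=e^{-\lambda/\zeta}$,
\[
J(\lambda):=E_\lambda u_K=\frac1{2\pi\ii}\int_{\re\zeta=x}e^{\Phi(\zeta)-\lambda/\zeta}\chi(\zeta)\,d\zeta
\]
for $x=1/2$. Cauchy's theorem extends this to every $x\in(0,1/2]$, as the integrand is $O(|\zeta|^{-2})$ at infinity in the strip.

On $x=x_0$, (\ref{cot}) gives $\re\Phi\le\cE$. Thus $|J(\lambda)|\le e^{\cE}/2$ for all $\lambda\ge0$. For $\lambda\ge c$,
\[
\re\{\Phi(\zeta)-\lambda/\zeta\}\le bx+c\re(\pi\cot\pi\zeta-1/\zeta).
\]
The function $\pi\cot\pi\zeta-1/\zeta$ has a bounded derivative on $|x|\le1/2$ and is imaginary on $x=0$. The right side is therefore $O(x)$ uniformly in $y$. Letting $x\downarrow0$ gives $|J(\lambda)|\le1/2$ for $\lambda\ge c$.

\emph{Step 2: a contour on which $\Phi$ is real.} By (\ref{cot}), $\im\Phi=y\{b-\sigma(x,y)\}$, where
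\[
\sigma(x,y)=c\sum_{k\in\mathbb Z}|\zeta+k|^{-2}=\frac{c\pi\sinh2\pi y}{2y(\sin^2\pi x+\sinh^2\pi y)}.
\]
This function is strictly decreasing in $y>0$ and in $x\in[0,1/2]$. It tends to $0$ as $y\to\infty$, and $\sigma(x_0,0)=b$. So $\sigma=b$ defines an arc $\gamma$ from $x_0$ to a point $\ii y_0$, along which $x$ decreases and $y$ increases. Since $\sigma(0,1/2)=2\pi c\coth(\pi/2)<\pi^2c\le b$, we have $y_0<1/2$.

On $\gamma$, the function $\Phi$ is real and $|\Phi'|\le b+\sigma=2b$. The equation $\sigma=b$ and the inequality $\sinh2\pi y\ge2\pi y$ give
\[
25y^2\ge\sinh^2\pi y\ge\sin^2\pi x_0-\sin^2\pi x\ge\sin^2\pi(x_0-x)\ge4(x_0-x)^2 .
\]
The length of $\gamma$ from $x_0$ to $\zeta$ is thus at most $y+(x_0-x)\le4y$. It follows that $\Phi\ge\cE-8by$ on $\gamma$. Since $\Phi(\ii y_0)=0$, we also get $y_0\ge\cE/(8b)$.

\emph{Step 3: the normalizing constant.} Evaluate $u_0=J(0)$ along $\gamma$, its reflection in the real axis, and the part $|y|\ge y_0$ of the imaginary axis. On the last part $|e^\Phi|=1$, so it contributes at most $1/2$ in absolute value. On $\gamma$ we have $\re\chi\ge0.12$, $\im\chi\le0$ and $dx\le0$, so $\im(\chi\,d\zeta)\ge0.12\,dy$. Therefore
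\[
1+u_0\ge\frac12+\frac1\pi\int_\gamma e^\Phi\im(\chi\,d\zeta)\ge\frac12+\frac{0.12}\pi\cdot\frac{e^{\cE}-1}{8b}\ge\frac{e^{\cE}}{210\,b}.
\]
Together with Step 1 and (\ref{v}), this proves the lemma.\done

\begin{lemma}\label{two}
Let $m\ge3$, and let $\bar W_m(\lambda,\lambda')$ be the mean of $W_m$ at independent Poisson counts with means $\lambda,\lambda'$. Then $\|W_m\|_\infty\le C(\log m)^3m^{1/2}r_m(c)$. Moreover, $|1-\bar W_m|\le C(\log m)^3$ everywhere, and $|1-\bar W_m|\le C(\log m)^3r_m(c)$ on $[c,\infty)^2$.
\end{lemma}

\pf{Proof} Telescoping in (\ref{W}) gives
\[
1-W_m(k,l)=v_k^{(a)}v_l^{(0)}+\sum_{b=1}^a\{v_k^{(b-1)}-v_k^{(b)}\}v_l^{(a+1-b)} .
\]
This is a sum of $2a+1$ terms $\pm v_k^{(b)}v_l^{(b')}$ with $b+b'\in\{a,a+1\}$. The function $\cE_c$ is concave and nondecreasing with $\cE_c(0)=0$. Hence
\[
\cE_c(b)+\cE_c(b')\ge\cE_c(b+b')\ge\cE_c(\log m).
\]
Apply Lemma \ref{one} to each factor of positive order, and use $e^{(a+1)/2}\le e\,m^{1/2}$ and $m^{1/2}r_m(c)\ge1$.\done

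\subsection*{Appendix B}

For a finite signed measure $\nu$ on $[0,\infty)$ write $\nu_k=\int e^{-\lambda}\lambda^k/k!\;d\nu(\lambda)$.

\begin{lemma}\label{lf}
Let $m\ge3$ and $c\ge c_0$ satisfy (\ref{band}). There are a probability measure $\mu$ and a signed measure $\nu$ on $[c,\infty)$ such that
\[
|\nu|\le\mu,\qquad |\nu_k|\le m^{-1/2}\mu_k\quad(k\ge1),\qquad \nu(\mathbb R)\ge C^{-1}(\log m)^{-4}r_m(c).
\]
\end{lemma}

\pf{Proof} Here put $a=\log m$ and $\cE=\cE_c(a)$. If $e^{a/2-\cE}\le200a^3$, take any $\mu$ and $\nu=m^{-1/2}\mu$. This covers the cases $c\ge a/\pi^2$ and $a\le8$. From now on assume
\begin{equation}\label{case}
a>8,\qquad (\pi^2+4)c\le a,\qquad e^{a/2-\cE}>200a^3 .
\end{equation}
Let $\Phi(\zeta)=a\zeta+c\pi\cot\pi\zeta$, and let $x_0$ be its minimizer on $(0,1/2]$.

\emph{Step 1: an analytic function with modulus close to $|e^{-\Phi}|$.} Put $j=\lfloor c\rfloor$ and
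\[
\omega(y)=\frac1{2\pi}\Big\{a-\frac{\pi^2c}{\cosh^2\pi y}-\frac j{1/4+y^2}\Big\}.
\]
By (\ref{case}), $\omega(y)>0$ for $y\neq0$. Define $y_l>0$ by $\int_0^{y_l}\omega=l-1/2$ for $l\ge1$, and let
\[
Q(\zeta)=e^{-c/\zeta}\Big(\frac{1-\zeta}{1+\zeta}\Big)^j\prod_{l\ge1}\frac{(\zeta-1/2)^2+y_l^2}{(\zeta+1/2)^2+y_l^2},\qquad \re\zeta>0 .
\]
The product converges because $y_l$ grows linearly. We have $|Q(\zeta)|\le|e^{-c/\zeta}|\le1$, and $Q>0$ on $(0,1)$.

For $0<x<1/2$ put
\[
\Gamma_x(y)=\frac12\log\frac{(1/2+x)^2+y^2}{(1/2-x)^2+y^2}.
\]
The negative logarithm of the modulus of the infinite product is $\sum_l\{\Gamma_x(y-y_l)+\Gamma_x(y+y_l)\}$. The counting function of the points $\pm y_l$, normalized to vanish at zero, differs from $\int_0^y\omega$ by at most $1/2$. By integration by parts, the sum differs from $(\Gamma_x*\omega)(y)$ by at most half the total variation of $\Gamma_x$, which is $\Gamma_x(0)$.

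The functions $\Gamma_x$, $\ (\pi/2)\cosh^{-2}\pi y$ and $\{2\pi(1/4+y^2)\}^{-1}$ have Fourier transforms
\[
2\pi e^{-|\xi|/2}\frac{\sinh x\xi}{\xi},\qquad \frac{\xi/2}{\sinh(\xi/2)},\qquad e^{-|\xi|/2}.
\]
Also $\int_0^\infty2\sinh(\zeta\xi)/(e^\xi-1)\,d\xi=1/\zeta-\pi\cot\pi\zeta$, by expanding the denominator and using (\ref{cot}). Fourier inversion now gives
\[
(\Gamma_x*\omega)(y)=ax-c\re(1/\zeta-\pi\cot\pi\zeta)-j\log\Big|\frac{1+\zeta}{1-\zeta}\Big| .
\]
Put $x_1=1/2-1/a$. Since $\Gamma_x(0)\le\log a$ for $x\le x_1$, we obtain
\begin{equation}\label{Q}
a^{-1}e^{-\re\Phi(\zeta)}\le|Q(\zeta)|\le a\,e^{-\re\Phi(\zeta)},\qquad 0<x\le x_1 .
\end{equation}
On the line $x=x_1$ we have $\re\Phi\ge a/2-1$. The maximum principle for bounded analytic functions on a half-plane then yields
\begin{equation}\label{Q2}
|Q(\zeta)|\le a\,e^{1-a/2},\qquad x\ge x_1 .
\end{equation}

\emph{Step 2: the signed measure.} For $\re s>0$ let $H(s)=Q(1/s)s^2/(1+s)^3$. Then $|e^{cs}H(s)|\le|1+s|^{-1}$. The Paley--Wiener theorem identifies the Hardy space $H^2$ of the half-plane with the Laplace transforms of $L^2(0,\infty)$. It gives
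\[
H(s)=\int_c^\infty e^{-\lambda s}\phi(\lambda)\,d\lambda
\]
for a real function $\phi$ with $\|\phi\|_2\le1$. Define $d\nu^\circ=\phi(\lambda)\,d\lambda/\lambda$ on $[c,\infty)$. By the Cauchy--Schwarz inequality, its total variation satisfies $\|\nu^\circ\|\le c^{-1/2}$. Fubini's theorem gives
\begin{equation}\label{gf}
\sum_{k\ge1}k\nu_k^\circ z^{k-1}=H(1-z)\quad(|z|<1),\qquad \nu^\circ(\mathbb R)=\int_0^\infty H(s)\,ds .
\end{equation}

The map $\zeta=1/(1-z)$ takes the unit disk onto $\re\zeta>1/2$, and $H(1-z)=Q(\zeta)\zeta/(1+\zeta)^3$. This function vanishes to order $j$ at $z=0$, so $\nu_k^\circ=0$ for $1\le k\le j$. Apply (\ref{Q2}) and Cauchy's estimate on disks of radius $1/a$ in the $\zeta$-plane, and note that $d\zeta/dz=\zeta^2$. This shows that $H(1-z)$ and its derivative in $z$ are bounded by $Ca^2e^{-a/2}$ on $|z|<1$. By (\ref{gf}),
\begin{equation}\label{coef}
|\nu_k^\circ|\le Ca^2e^{-a/2}k^{-2},\qquad k\ge1 .
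\end{equation}

\emph{Step 3: its total mass.} By (\ref{case}), $ax_0\le\cE<a/2-2$, so $x_0+1/a<x_1$. Since $\Phi'\le a$ on $(0,1/2]$, we have $\Phi\le\cE+1$ on $[x_0,x_0+1/a]$. Split the integral in (\ref{gf}) at $s=1$ and use (\ref{Q}), (\ref{Q2}) and (\ref{case}):
\[
\nu^\circ(\mathbb R)\ge\int_0^1\frac{Q(x)\,dx}{x(1+x)^3}-ae^{1-a/2}\ge\frac{e^{-\cE-1}}{8a^2}-ae^{1-a/2}\ge\frac{0.03\,e^{-\cE}}{a^2}.
\]

\emph{Step 4: the probability measure.} Let $\mu$ be the average of $|\nu^\circ|/\|\nu^\circ\|$ and the law with density $c\lambda^{-2}$ on $[c,\infty)$. If $k>j$, then $k>c$, so
\[
\mu_k\ge\frac c{32k^2}\int_k^{4k}\frac{e^{-\lambda}\lambda^k}{k!}\,d\lambda\ge\frac1{Ck^2}.
\]
The last step holds because the integral is positive for every $k\ge1$ and tends to $1/2$. In view of (\ref{coef}), $\nu=\nu^\circ/(C'a^2)$ has all the stated properties for a large enough constant $C'$.\done

\subsection*{Appendix C}

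Let $p=P(\Pi\ne\emptyset)$, and let $\tilde E$ denote expectation for a cohort member. If a variable $\xi$ vanishes when $\Pi=\emptyset$, then $p\tilde E\xi=E\xi$.

\pf{Proof of Theorem \ref{ident}} Let $w_j(k)=1-(-1)^k\binom jk$ be the jackknife weights. Then $w_j(0)=0$ and
\[
\bar w_j(\lambda):=E_\lambda w_j(K)=1-e^{-\lambda}\mathcal L_j(\lambda),
\]
where $\mathcal L_j$ is the Laguerre polynomial. For $\lambda>0$, we have $|\mathcal L_j(\lambda)|\le e^{\lambda/2}$ and $\mathcal L_j(\lambda)\to0$ as $j\to\infty$ \citep[(7.21.3) and Theorem 8.22.1]{szego}. So $\bar w_j\to1$ boundedly on $(0,\infty)$.

For (b), take bounded measurable functions $\varphi$ and $f\ge0$, and put $\Pi(f)=\sum_{t\in\Pi}f(t)$. Let $\lambda_f^-$ and $\lambda_f^+$ be the integrals of $e^{-f}d\Lambda$ over $(-\infty,A)$ and $(B,\infty)$. Both are positive. Tilting a Poisson process by $e^{-\Pi(f)}$ gives a Poisson process with mean measure $e^{-f}d\Lambda$. Hence
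\begin{align*}
p\tilde E\{\varphi(Y)e^{-\Pi(f)}w_j(K^-)w_j(K^+)\}
&=E\big\{\varphi(Y)e^{-\int(1-e^{-f})d\Lambda}\,\bar w_j(\lambda_f^-)\bar w_j(\lambda_f^+)\big\}\\
&\longrightarrow E\{\varphi(Y)e^{-\Pi(f)}\}.
\end{align*}
The variable under $\tilde E$ is a function of the labeled record. The choice $\varphi=1$, $f=0$ determines $p$. The limits are then known for all $\varphi$ and $f$, and they determine the law of $(Y,\Pi)$. Under (C2), $F^{-1}\{P(T\le t\mid Z)\}$ determines $h(t)$ and $\beta$.

For (a), repeat the argument with $\varphi(T,Z)$ and with the numbers of visits before and after $T$. The weight then vanishes unless $T$ is observed exactly.\done

\pf{Proof of Theorems \ref{sl}(a) and \ref{ssl}(a)} Put $\Psi(\vartheta)=E[V\{D-F(\vartheta^\top V)\}]$. By (C2) and the mean value theorem, $(\theta-\vartheta)^\top\Psi(\vartheta)\ge C^{-1}|\theta-\vartheta|^2$ on $\Theta$. If $\hat\theta$ minimizes $|\hat\Psi|$ over $\Theta$, then, as $\Psi(\theta)=0$,
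\begin{equation}\label{basic}
|\hat\theta-\theta|\le C|\Psi(\hat\theta)|\le2C\sup_\Theta|p\hat\Psi-\Psi| .
\end{equation}

Put $\Delta_m=(\log m)^3[r_m(c)+P\{\min(\Lambda^-,\Lambda^+)<c\}]$. Given $(T,Z,\Lambda)$ and the visits in $[A,B]$, the counts $K^\pm$ are independent Poisson variables with means $\Lambda^\pm$. By Lemma \ref{two}, every $\varphi=\varphi(T,Z,S)$ with $|\varphi|\le1$ satisfies
\begin{equation}\label{bias}
|p\tilde E(W_m\varphi)-E\varphi|\le C\Delta_m .
\end{equation}
An average of $m$ independent copies of $W_m$ times a bounded variable has standard deviation at most $C\|W_m\|_\infty m^{-1/2}\le C\Delta_m$. By symmetrization and contraction, the same bound holds for the expected supremum over $\vartheta$ of the centered average of $W_mVF(\vartheta^\top V)$. With $m=n$, these bounds and (\ref{basic}) prove Theorem \ref{sl}(a).

Now assume (C3) and (C4). For any fixed $\alpha'$ satisfying (\ref{gap}),
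\[
E\Big\{\frac{D^*-\alpha_0'(S)}{\alpha_1'(S)-\alpha_0'(S)}\,\Big|\,T,Z,\Lambda,\Pi\Big\}=D+\frac{\alpha_D(S)-\alpha_D'(S)}{\alpha_1'(S)-\alpha_0'(S)} .
\]
The estimating function depends on $\alpha'$ only through coefficients, bounded by $1/d$, that multiply finitely many averages. The preceding bounds are therefore uniform in $\alpha'$, and we may substitute $\hat\alpha$. This gives
\begin{equation}\label{expand}
E\sup_\Theta|p\hat\Psi_{SSL}-\Psi-\xi_n|\le C\Delta_M,\qquad
\xi_n=\sum_{s,j}g_{sj}\frac{\alpha_j(s)-\hat\alpha_j(s)}{\hat\alpha_1(s)-\hat\alpha_0(s)} ,
\end{equation}
with $g_{sj}$ as in Corollary \ref{normal}.

Let $n_{sj}\sim\text{Binomial}(n,q_{sj})$ be the number of complete labeled records with $S=s$ and $D=j$, and let $\bar D^*_{sj}$ be their mean surrogate status. By (C4), given the cell memberships, their statuses are independent Bernoulli$\{\alpha_j(s)\}$ variables. Least squares projection onto a convex set is a contraction, so
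\[
\sum_jn_{sj}\{\hat\alpha_j(s)-\alpha_j(s)\}^2\le\sum_jn_{sj}\{\bar D^*_{sj}-\alpha_j(s)\}^2 .
\]
The right side has conditional mean at most $1/2$. Since also $|\hat\alpha_j(s)-\alpha_j(s)|\le1$,
\[
E\{\hat\alpha_j(s)-\alpha_j(s)\}^2\le E(n_{sj}+1)^{-1}\le(nq_{sj})^{-1}.
\]
By (C3), $q_{sj}\ge(1-e^{-c_0})^2P(S=s,D=j)$, so $|g_{sj}|\le Cq_{sj}$. Thus $E|\xi_n|\le Cn^{-1/2}$, and Theorem \ref{ssl}(a) follows from (\ref{basic}) and (\ref{expand}).\done

\pf{Proof of the lower bounds} We use the following form of Le Cam's method. Suppose that a record has the same cohort law under $P_0$ and $P_1$, and that the conditional likelihood ratio of the label given the record is within $\epsilon$ of one. By the chain rule, all records together with $m$ sequentially chosen labels have Kullback--Leibler divergence at most $m\epsilon^2$. If $m\epsilon^2\le1/2$, Pinsker's inequality bounds their total variation distance by $1/2$. Every estimator then has, under one of the two laws, absolute risk at least a quarter of the difference between the targets.

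\emph{The two onset laws.} Under $P_0$ let $\theta$ be the center of $\Theta$ and let $h$ have slope one. Under $P_1$ replace $\theta$ by $\theta+\tau e$, shifting $h$ by a constant, where $\tau>0$ is small. In both cases put the mass below $A$ at $A-2$ and the mass above $B$ at $B+2$. By (C2), the likelihood ratio of $T$ given $Z$ is $1+\tau\rho(T,Z)$, with $|\rho|\le C$ and $E_0(\rho\mid Z)=0$. Write $\rho=\rho^-+\rho^+$, where
\[
\rho^-=\rho I(T\le A)-I(A<T\le B)\frac{E_0\{\rho I(T\le A)\mid Z\}}{P_0(A<T\le B\mid Z)} .
\]
Both parts are bounded by a constant and have conditional mean zero. Moreover, $\rho^-=0$ on $\{T>B\}$ and $\rho^+=0$ on $\{T\le A\}$.

\emph{Theorems \ref{sl}(b) and \ref{ssl}(b).} Take $\mu,\nu$ from Lemma \ref{lf}, and put $\tau=\kappa\nu(\mathbb R)$ for a small constant $\kappa>0$. Let $\Lambda$ spread the mass $\Lambda^-$ uniformly over $(A-1,A)$ and the mass $\Lambda^+$ uniformly over $(B,B+1)$. Given $Z$, let $(T,\Lambda^-,\Lambda^+)$ have law $P_0(dt\mid Z)\,\mu\otimes\mu$ under $P_0$, and
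\[
P_0(dt\mid Z)\big\{\mu\otimes\mu+\kappa\rho^-(t,Z)\,\nu\otimes\mu+\kappa\rho^+(t,Z)\,\mu\otimes\nu\big\}
\]
under $P_1$. The latter is a probability law for small $\kappa$, because $|\nu|\le\mu$. Its $T$-marginal has likelihood ratio $1+\tau\rho$, so both laws satisfy (C1)--(C3).

Since $\rho^\pm$ are centered, $(Z,\Pi)$ has the same law under $P_0$ and $P_1$. Given $(Z,\Pi)$ with counts $(k,l)$, the likelihood ratio of $T$ is
\[
1+\kappa\rho^-(T,Z)\frac{\nu_k}{\mu_k}+\kappa\rho^+(T,Z)\frac{\nu_l}{\mu_l}.
\]
The likelihood ratio of the label is the $P_0$-conditional mean of this expression given $(Z,\Pi)$ and the label. If $k\ge1$, the second term is at most $C\kappa m^{-1/2}$ in absolute value. If $k=0$, then $L>B$, so $\rho^-$ is supported within the left censoring event $\{T<L\}$. It is centered, and $T$ is independent of $\Pi$ given $Z$ under $P_0$, so its conditional mean is zero. The third term is treated in the same way, since $l=0$ forces $U<A$. The likelihood ratio of the label is therefore within $C\kappa m^{-1/2}$ of one.

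For Theorem \ref{sl}(b), take $m=n$ and a constant $T^*$. For Theorem \ref{ssl}(b), take $m=M$ and $T^*=T$, which satisfies (C4). The data are then a function of the $M$ pairs $(Z_i,\Pi_i)$ and all $M$ labels. In both cases the risk is at least $\tau/4$ when $\kappa$ is small.

\emph{Theorem \ref{ssl}(c).} Take the same two onset laws with $\tau=\kappa n^{-1/2}$, and a nonrandom $\Lambda$ satisfying (C3). Let $T^*=t_0+1-D^*$. Under $P_0$ use $\alpha_0=(1-d)/4$ and $\alpha_1=(3+d)/4$. Under $P_1$ subtract from both the quantity
\[
(\alpha_1-\alpha_0)\{P_1(D=1\mid Z)-P_0(D=1\mid Z)\}=O(\tau).
\]
Condition (C4) holds for small $\kappa$ because $S$ determines $Z$. The probability $P(D^*=1\mid Z)$ is unchanged, and hence so is the law of $(Z,\Pi,T^*)$. The likelihood ratio of $(T,T^*,Z,\Pi)$ is $1+O(\tau)$, so the same holds for the label given the record. The risk is again at least $\tau/4$.\done

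\pf{Proof of Corollary \ref{threshold}} Put $a=\log M$ and $\cE=\cE_c(a)$. Concavity gives $\psi(u)\ge\min(u,1)/2$. Hence $\cE\ge\frac12\min\{a,\pi(c_0a)^{1/2}\}$, and so $a\le C\cE^2$. In case (a),
\begin{equation}\label{small}
a^3r_M(c)\le C\cE^6e^{-\cE}=o(n^{-1/2}),
\end{equation}
and Theorem \ref{ssl}(a) applies.

In case (b), condition (\ref{band}) holds for large $n$. This is clear for fixed $c$. If $M\ge n^{1.1}$, then $c>a/(\pi^2+4)$ would give
\[
\cE\ge a\,\psi\{\pi/(\pi^2+4)^{1/2}\}>0.46\,a>\tfrac12\log n,
\]
contrary to the hypothesis. Theorem \ref{ssl}(b) now bounds the risk below by $C^{-1}(\log n)^{-8}n^{-1/2+\eta}$. The last assertion follows from $\cE_c(a)=2(ca)^{1/2}+o(1)$ for fixed $c$.\done

\pf{Proof of Corollary \ref{normal}} With probability tending to one, the cell means satisfy (\ref{gap}) and hence equal $\hat\alpha$. The variables $\sqrt n\{\hat\alpha_j(s)-\alpha_j(s)\}$ converge jointly to independent centered normal variables with variances $\alpha_j(s)\{1-\alpha_j(s)\}/q_{sj}$. Thus $\sqrt n\,\xi_n\Rightarrow N(0,G\Sigma G)$.

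By (\ref{expand}) and (\ref{small}), $p\hat\Psi_{SSL}=\Psi+\xi_n+o_p(n^{-1/2})$ uniformly on $\Theta$. The derivative of $\Psi$ at $\theta$ is the nonsingular matrix $-G$, so $\Psi+\xi_n$ has a zero in $\Theta$ with probability tending to one. The minimizer therefore satisfies $\Psi(\hat\theta_{SSL})+\xi_n=o_p(n^{-1/2})$. It is root-$n$ consistent by Corollary \ref{threshold}, and a Taylor expansion gives $\hat\theta_{SSL}-\theta=G^{-1}\xi_n+o_p(n^{-1/2})$.\done

\pf{Proof of Corollary \ref{oracle}} Put $b=(1+\eta/2)\log n$ and $q=(1+\eta/2)/(1+\eta)<1$. Then $c_b=qc$ and $\cE_c(b)=b/2$. Define
\[
\tilde v_k=q^kv_k^{(b)},\qquad \tilde W=(1-\tilde v_{K^-})(1-\tilde v_{K^+}).
\]
Since $E_\lambda\tilde v_K=e^{-(1-q)\lambda}E_{q\lambda}v_K^{(b)}$, Lemma \ref{one} gives, uniformly in $\lambda\ge c$,
\[
|E_\lambda\tilde v_K|\le315\,be^{-b/2}=o(n^{-1/2}),\qquad E_\lambda\tilde v_K^2\le(315\,b)^2e^{-(1-q^2)c}\to0 .
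\]
Also $p\to1$. Writing $\bar f=f-Ef(Y)$, we obtain $\tilde E(\tilde W-1)^2\to0$ and $\sup_f|\tilde E\{\tilde W\bar f(Y)\}|=o(n^{-1/2})$.

Couple each $Y_i$ with a population draw $\tilde Y_i$ so that they differ with probability at most $1-p$. The functions
\[
\tilde W\bar f(Y)-\bar f(\tilde Y)=(\tilde W-1)\bar f(Y)+I(Y\ne\tilde Y)\{\bar f(Y)-\bar f(\tilde Y)\}
\]
have means that are uniformly $o(n^{-1/2})$. They have an envelope $C\{|\tilde W-1|+I(Y\ne\tilde Y)\}$ tending to zero in $L^2$, and their uniform entropy integral is bounded in $n$. The expected supremum of an empirical process is at most a constant times this integral times the $L^2$ norm of the envelope \citep[Theorem 2.14.1]{vw}. Their sample averages are therefore uniformly $o_p(n^{-1/2})$. The result follows because $n^{-1}\sum_i\tilde W_i\to1$ in probability and $\sup_f|n^{-1}\sum_i\bar f(\tilde Y_i)|=O_p(n^{-1/2})$.\done

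\end{document}
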